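# The limits of uniformly improving IndBH under a graphical dependence model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IndBH procedure of Nguyen and Fithian controls the false discovery rate (FDR) for $m$ $p$-values with a known dependency graph. We ask how much more can be discovered by a procedure that keeps every IndBH rejection and the same level $\alpha\le 1/5$. Suppose the graph consists of blocks of size $b\ge2$, and $k$ whole blocks have $p$-values at most $\alpha r/m$, where $\log m\ll k\ll m/(b\log b)$. IndBH is sure to make a rejection only up to $r=k$. We show that the best uniform improvement reaches $r\sim\kappa k$ and no further, where
$$\kappa=\frac{\log(1+(b-1)c/\alpha)}{c},\qquad c=\alpha-1-\log\alpha .$$
A randomized procedure attains this limit. On any graph with neighborhoods of size at most $d$, no uniform improvement is sure to detect a set of independence number $k$ beyond $r=O(k\log m)$, provided this value is at most $m/(4d)$. Consequently, for rational $\alpha$, no polynomial-time procedure both contains IndBH and controls the FDR on all graphs, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

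## 1 Introduction

The procedure of Benjamini and Hochberg (1995), or BH, controls the FDR for independent $p$-values, but can fail under dependence. Nguyen and Fithian (2025) showed how to restore the guarantee from a dependency graph, which records the $p$-values that are known to be independent. Their method, IndBH, runs BH on every independent set of the graph and pools the rejections. It belongs to a class of *graph-adapted* procedures, whose most liberal member they identify.

This approach has two costs. Signals that are neighbors in the graph do not help one another toward a first discovery, and the method is NP-hard to compute. Neither cost is obviously necessary, since graph-adaptedness is only a sufficient condition for FDR control. A procedure outside the class might keep all the IndBH rejections, find clustered signals as well as BH does, and run quickly.

We show that neither cost can be removed at levels $\alpha\le1/5$, and that the first can be reduced. Suppose $k$ blocks of size $b$ carry signal, with $\log m\ll k\ll m/(b\log b)$. BH detects them at a threshold $b$ times larger than IndBH does. The best uniform improvement of IndBH gains exactly the factor $\kappa$ above, which is only logarithmic in $b$. Table 1 gives some values.

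| Block size $b$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Best graph-adapted procedure | 1 | 1 | 1 | 1 |
| Best uniform improvement, $\alpha=0.05$ | 1.83 | 2.89 | 4.06 | 5.19 |
| Best uniform improvement, $\alpha=0.1$ | 1.93 | 3.46 | 5.16 | 6.81 |
| BH (no FDR guarantee) | 2 | 10 | 100 | 1000 |

*Table 1: The limiting threshold at which $k$ whole blocks guarantee a discovery, in units of $\alpha k/m$.*

The proofs study how much of its level IndBH leaves unspent under the global null. If two neighbors can both fall below $\alpha u/m$, then roughly $e^{-cu}$ times the probability of that event is unspent, and a better procedure can use it. Conversely, we construct null distributions that leave almost nothing unspent and still imitate clustered signals.

Section 2 states the main results. Section 3 constructs the least favorable distributions, and Section 4 constructs the matching procedure. Section 5 treats computation, and Section 6 concludes.

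### 1.1 Prior work.

IndBH is due to Nguyen and Fithian (2025), and its form under block dependence to Guo and Sarkar (2020). Nguyen and Fithian note that computing it involves an NP-hard problem and remark that approximations do not suffice. Davis and Walther (2026) give a fast implementation for interval graphs. Hardness of IndBH itself leaves open whether some valid superset is easy to compute.

Uniform improvements of BH were given by Solari and Goeman (2017) and, through the e-closure principle of Xu et al. (2025), by Goeman (2026) and Ramdas (2026). The closest result to ours is Anchored IndBH (Ramdas, 2026, Appendix E), a uniform improvement of IndBH. These constructions spend the gap between $\alpha$ and $\alpha m_0/m$, where $m_0$ counts the true nulls. That gap vanishes under the global null, and the improvements of BH reject nothing when BH rejects nothing. We use a different gap, created by the edges, to make discoveries where IndBH makes none. Our impossibility results cover every uniform improvement, however it is constructed.

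The distribution in Section 3.2 modifies Shearer's (1985) extremal measure for the Lovász local lemma; see also Scott and Sokal (2005). We build it from heaps (Cartier and Foata, 1969; Viennot, 1986), whose connection with Shearer's bound is known (Kolipaka and Szegedy, 2011; Knuth, 2015).

## 2 Uniform improvements in dependency graphs

### 2.1 Multiple testing and IndBH

Let $\mathbb D$ be a graph on $[m]$, with $m\ge2$, and let $N_i$ consist of $i$ and its neighbors. As in Nguyen and Fithian (2025), $\mathbb D$ is a *dependency graph* for $p\in[0,1]^m$ if each $p_i$ is independent of $(p_j)_{j\notin N_i}$.

A procedure $\mathcal R$ returns a subset of $[m]$ and may use a random seed independent of $p$. Its FDR is $\mathbb E[|\mathcal R\cap\mathcal H_0|/\max(|\mathcal R|,1)]$, where $\mathcal H_0$ is the set of true nulls. It is *valid* if its FDR is at most $\alpha$ whenever $\mathbb D$ is a dependency graph and the null $p$-values are superuniform.

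Write $t_r=\alpha r/m$ and $Q(r)=\{i:p_i\le t_r\}$. A *certificate* is a nonempty independent set $C\subseteq Q(|C|)$. The IndBH rejection set $\mathcal I=\mathcal I(p)$ is the union of all certificates.

**Definition 2.1.** An *extension* is a valid procedure that contains $\mathcal I(p)$ for every $p$ and every seed.

To *mask* a $p$-value is to replace it by $1$. A deterministic procedure $\mathcal A$ is *$\mathbb D$-adapted* if it is

- self-consistent: $\mathcal A(p)\subseteq Q(|\mathcal A(p)|)$;
- monotone: lowering $p$-values never removes a rejection;
- neighbor-blind: masking $N_i\setminus\{i\}$ does not affect whether $i$ is rejected.

Nguyen and Fithian show that $\mathcal I$ is adapted, that unions of adapted procedures are adapted, and that adapted procedures are valid.

**Lemma 1.** *(a) If an adapted procedure makes a rejection at $p$, so does IndBH. (b) A monotone procedure that agrees with BH whenever the BH rejection set contains no edge must contain IndBH.*

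*Proof.* (a) Take a minimal $U$ such that $\mathcal A$ still makes a rejection after masking $U^{\mathsf c}$. By self-consistency these rejections lie in $U$. By neighbor-blindness and minimality, none has a neighbor in $U$. They therefore form a certificate.

(b) If $C$ is a certificate and $C^{\mathsf c}$ is masked, BH rejects exactly $C$. Now unmask and use monotonicity. ∎

#### 2.1.1 Notation

Throughout, $0<\alpha\le1/5$ is fixed, and
$$c=\alpha-1-\log\alpha,\qquad z=c/\alpha,\qquad d=\max_i|N_i|,\qquad N_U=\bigcup_{i\in U}N_i.$$
The function $2\alpha-2-\log\alpha$ decreases on $(0,1/5]$ and is positive at $1/5$. Thus $c>1-\alpha$, which gives $z>1/\alpha-1\ge4$ and $2<e^c\le1/\alpha$.

An edge is a set of two distinct adjacent nodes. The independence polynomial of $U\subseteq[m]$ is $Z_U(x)=\sum_J x^{|J|}$, summed over independent $J\subseteq U$, including $\varnothing$.

A *null law* is a distribution $P$ with uniform marginals and dependency graph $\mathbb D$. Let $\mathcal E$ be an event determined by $p_U$, let $B\subseteq[0,1]$ be an interval, and let $T=\{i\notin N_U:p_i\in B\}$. For independent $J$ disjoint from $N_U$, removing one node at a time gives $P(\mathcal E,\,J\subseteq T)=P(\mathcal E)|B|^{|J|}$. Hence, for $x\ge0$,
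$$\mathbb E[1_{\mathcal E}Z_T(x)]\le P(\mathcal E)\,e^{xm|B|}.\tag{1}$$

### 2.2 The unspent level

For a null law $P$, put $\sigma(P)=\alpha-P(\mathcal I\ne\varnothing)$. Under the global null, the FDR is the probability of any rejection. So every extension satisfies
$$P(\mathcal R\ne\varnothing,\ \mathcal I=\varnothing)\le\sigma(P).\tag{2}$$

**Lemma 2.** *Let $P$ be a null law.*

*(a) $P(\mathcal I\text{ contains an edge})\le m\,\sigma(P)$.*

*(b) If $s\ge0$ is an integer and $Q(s)$ is almost surely an independent set, then $\sigma(P)\le e^{-cs}$.*

*Proof.* Let $\beta_i$ be the size of the largest certificate containing $i$ after $p_i$ is set to $0$. This is the local threshold of Nguyen and Fithian. It depends only on the $p$-values outside $N_i$, and $i\in\mathcal I$ exactly when $p_i\le t_{\beta_i}$. Therefore $W=\sum_{i\in\mathcal I}1/\beta_i$ has mean $\alpha$, and
$$\sigma(P)=\mathbb E\big[W-1\{\mathcal I\neq\varnothing\}\big].$$

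(a) The members of a largest certificate contribute exactly $1$ to $W$. If $\mathcal I$ contains an edge, it has a further member, which contributes at least $1/m$.

(b) Let $C$ be the union of the certificates of size at most $s$. It lies in $Q(s)$, so it is empty or a certificate, and $\beta_i\ge|C|$ on $C$. The terms of $W$ with $\beta_i\le s$ all come from $C$, so they sum to at most $1\{\mathcal I\ne\varnothing\}$. It follows that $\sigma(P)\le(\alpha/m)\sum_iP(\beta_i>s)$.

If $\beta_i=j$, then $Q(j)$ contains an independent set of size $j-1$, so $Z_{Q(j)}(1/\alpha-1)\ge\alpha^{1-j}$. By (1), this has probability at most $\alpha^{j-1}e^{(1-\alpha)j}=e^{-cj}/\alpha$. Sum over $j>s$ and use $e^c>2$. ∎

The next result is a converse to part (b) with the same exponent $c$. It is proved in Appendix A.

**Proposition 1.** *For every null law $P$, edge $E$ and integer $1\le u\le m/(4d)$,*
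$$P(E\subseteq Q(u))\le m^4\exp(cu+4u^2d/m)\,\sigma(P).$$

### 2.3 Main results

Suppose first that $\mathbb D$ is a disjoint union of cliques of size $b$, called blocks. Let $\mathcal K(k,r)$ be the set of vectors $p$ for which $Q(r)$ contains $k$ whole blocks. IndBH makes a rejection everywhere on $\mathcal K(k,r)$ exactly when $r\le k$, and by Lemma 1 no adapted procedure goes further. For BH the condition is $r\le bk$. Put
$$\kappa=\log(1+(b-1)z)/c.$$

**Theorem 1.** *Let $m\to\infty$, with $b\ge2$ and $k$ satisfying $k/\log m\to\infty$ and $kb\log b/m\to0$. Fix $\varepsilon\in(0,1)$. The following hold for large $m$.*

*(a) For every adapted $\mathcal A$, there is a randomized extension containing $\mathcal A$ that, for every seed, rejects all of $Q(r)$ whenever $r\le(1-\varepsilon)\kappa k$ and $p\in\mathcal K(k,r)$.*

*(b) Let $r=(\kappa+\varepsilon)k$. For every extension, there is $p\in\mathcal K(k,r)$ at which its probability of making any rejection is at most $e^{-c\varepsilon k+o(k)}$. This holds even if validity is required only under the global null with mutually independent blocks.*

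The second theorem applies to any graph and any fixed signal set, even if the procedure was designed for that set.

**Theorem 2.** *Let $S\subseteq[m]$ have independence number $k$, let $1\le r\le m/(4d)$ be an integer, and put*
$$\delta=(2m^2/\alpha)^{k+1}e^{-0.7cr}.$$
*Draw independent $p$-values, uniform on $(t_{r-1},t_r]$ for $i\in S$. Then every extension makes a rejection with probability at most*

*(a) $\delta$, if the other $p$-values are uniform on $(t_r,1]$;*

*(b) $\alpha+\delta+t_rd(|S|+r)$, if the other $p$-values are uniform on $[0,1]$.*

*Both bounds remain true if the procedure is allowed FDR $\alpha+e^{-cr}$.*

#### 2.3.1 Remarks

**The logarithm is needed.** The quantity $\delta$ is negligible once $r\ge Ck\log m$, for a constant $C$ depending on $\alpha$. In contrast, BH rejects all of $S$ whenever $r\le|S|$. Theorem 1(a) with $b=k=m^{1/3}$ shows that the order $k\log m$ cannot be lowered in general.

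**Agreement with BH.** By Lemma 1(b), these limits bind every valid monotone procedure that agrees with BH when no two BH rejections are adjacent. Neither self-consistency nor neighbor-blindness is assumed.

## 3 Least favorable distributions

By (2) and Lemma 2(b), we need null laws with no edge in $Q(s)$ that still produce the signal pattern with probability much larger than $e^{-cs}$.

### 3.1 Block dependence

*Proof of Theorem 1(b).* Set
$$M=\frac mb,\qquad y=(b-1)z,\qquad \ell=\frac k{1+y},\qquad w=\frac{(b-1)\ell}{\alpha}=\frac{k-\ell}{c},\qquad s=\lfloor r-w\rfloor .$$
The function $f(x)=(1+x)\log(1+x)/x-1$ is strictly increasing, and $f(1/\alpha-1)=c/(1-\alpha)$. Since $y\ge z>1/\alpha-1$, the constant $\gamma=1-\alpha-c/f(z)$ is positive. For large $m$ we have $s\ge\kappa k-w=(k-\ell)f(y)/c$. Therefore
$$k-\ell\le(1-\alpha-\gamma)s,\qquad \ell=(k-\ell)/y\le\alpha s.\tag{3}$$
Also $s\to\infty$ and $r=o(M)$.

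Call $[0,t_s]$, $(t_s,t_{s+w}]$ and $(t_{s+w},1]$ the low, middle and high ranges. Independently in each block, choose one member uniformly and assign ranges as follows.

- With probability $\ell/M$, the chosen member is low and all others are middle. Call such a block *full*.
- With probability $(\alpha s-\ell)/M$, the chosen member is low and all others are high.
- Otherwise, all members are high.

Then draw the $p$-values independently and uniformly from their ranges. Each is low with probability $\alpha s/m$ and middle with probability $(b-1)\ell/m=\alpha w/m$. So this is a null law $P$, and Lemma 2(b) gives $\sigma(P)\le e^{-cs}$.

Let $\mathcal E$ be the event that exactly $k$ blocks are full. On it, $p\in\mathcal K(k,r)$. Since $\ell\le k=o(M)$, Stirling's formula gives
$$P(\mathcal E)\ge\frac{(M-k)^k}{k!}\Big(\frac\ell M\Big)^ke^{-\ell}=e^{-c(\kappa k-w)-o(k)}.$$

It remains to check that IndBH often rejects nothing on $\mathcal E$. For $j\ge s$, let $Y_j$ count the blocks that meet $Q(j)$. A block meets $Q(j)$ with probability at most $\alpha j/M$, and a full block always does. Given $\mathcal E$, the variable $Y_j-k$ is thus binomial with mean at most $(M-k)(\alpha j-\ell)/(M-\ell)\le\alpha j-\ell$. By (3),
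$$\mathbb E[Y_j\mid\mathcal E]\le(1-\gamma)j.$$

A certificate of size $j>s$ requires $Y_j\ge j$. By Chernoff's bound this has conditional probability at most $e^{-\gamma^2j/2}$, and these bounds sum to $o(1)$.

Certificates of size at most $s$ use only low values. Given the ranges, there are $Y_s$ of these, independent and uniform on $[0,t_s]$. By the identity of Simes (1986), they contain such a certificate with probability $\min(1,Y_s/s)$. Hence $P(\mathcal I=\varnothing\mid\mathcal E)\ge\gamma-o(1)$.

Now (2) yields
$$P(\mathcal R\ne\varnothing\mid\mathcal E,\ \mathcal I=\varnothing)\le\frac{e^{-cs}}{(\gamma-o(1))P(\mathcal E)}\le e^{-c\varepsilon k+o(k)}.$$
The same bound must hold at some $p\in\mathcal K(k,r)$. ∎

### 3.2 General graphs

Under Shearer's measure, no two small $p$-values are adjacent. We need to insert the whole set $S$ into that measure while keeping every required independence exact. We do so by allowing heaps to contain formal inverses of letters.

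*Proof of Theorem 2.* **Heaps.** The low, middle and high ranges are now $[0,t_{r-1}]$, $(t_{r-1},t_r]$ and $(t_r,1]$. Give each node a low letter of weight $t_{r-1}$ and a middle letter of weight $\alpha/m$. Two letters commute if their nodes are distinct and nonadjacent.

A *heap* is a finite word, up to swaps of consecutive commuting letters. Its weight is the product of the weights of its letters. A letter is *first* or *last* if some representative word begins or ends with it. Distinct last letters commute, and a last letter can be cancelled uniquely.

The Cartier–Foata identity states that, as formal power series,
$$\sum_\omega \operatorname{wt}(\omega)x^{|\omega|}=1/Z_{[m]}(-xt_r).$$
For $0\le t\le t_r\le1/(20d)$ and $i\in U$, we have $Z_U(-t)\ge(1-9t/8)Z_{U\setminus\{i\}}(-t)>0$. This follows by induction on $|U|$ from
$$Z_U(-t)=Z_{U\setminus\{i\}}(-t)-tZ_{U\setminus N_i}(-t),\qquad(1-9t/8)^{d-1}\ge8/9.$$
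The series has nonnegative coefficients and no singularity on $[0,1]$, so it converges at $1$ by Pringsheim's theorem. Its value there is at most $(1-9t_r/8)^{-m}\le e^{1.2\alpha r}\le e^{0.3cr}$.

**The distribution.** A *state* is a pair $(J,\omega)$, where $J\subseteq S$ is independent and no first letter of the heap $\omega$ is the middle letter of a node in $J$. Its weight is $(m/\alpha)^{|J|}\operatorname{wt}(\omega)$. The total weight $\Lambda$ of all states satisfies
$$\Lambda\le Z_S(m/\alpha)\,e^{0.3cr}\le(2m^2/\alpha)^ke^{0.3cr}.\tag{4}$$

Draw a state with probability proportional to its weight, and assign ranges as follows.

- A node carrying a last letter of $\omega$ gets the range of that letter.
- A node $i\in S$ is *exposed* if $N_i$ contains no node of $J$ and carries no letter of $\omega$. Exposed nodes are middle.
- All other nodes are high.

Draw the $p$-values independently and uniformly from their ranges, and call the resulting law $P$.

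**It is a null law.** Fix a letter $\lambda$ at node $i$. Define a map on states by
$$(J,\omega)\mapsto\begin{cases}(J\setminus\{i\},\omega)&\text{if $\lambda$ is middle, $i\in J$, and $\omega$ has no letter in $N_i$},\\ (J,\omega\lambda)&\text{otherwise.}\end{cases}$$
Appending $\lambda$ creates a new first letter only when $\omega$ has no letter in $N_i$, so the image is a state. The map multiplies weights by $\operatorname{wt}(\lambda)$, gives $i$ the range of $\lambda$, and changes no range outside $N_i$.

It is a bijection onto the states in which $i$ has the range of $\lambda$. Indeed, if $i$ is exposed, the unique preimage is obtained by adding $i$ to $J$. If $\lambda$ is last, the unique preimage is obtained by cancelling it. The restriction on first letters ensures that this preimage falls under the second case of the map.

Thus $i$ has the range of $\lambda$ with probability $\operatorname{wt}(\lambda)$, independently of all ranges outside $N_i$. So $P$ is a null law. Low nodes carry last letters, so they are never adjacent, and Lemma 2(b) applies with $s=r-1$. Allowing for the excess FDR, (2) becomes
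$$P(\mathcal R\ne\varnothing,\ \mathcal I=\varnothing)\le e^{-c(r-1)}+e^{-cr}\le2e^{-c(r-1)}.\tag{5}$$

**Change of measure.** Let $P_1$ be the law in (a) or (b). Let $\mathcal G$ be the event that $U=Q(r)\setminus S$ is independent and disjoint from $N_S$. In (a) it is certain. In (b), a union bound gives $P_1(\mathcal G^{\mathsf c})\le t_rd|S|+mdt_r^2\le t_rd(|S|+r)$.

Any assignment of ranges that $P_1$ produces on $\mathcal G$ arises from a state $(\varnothing,\omega)$ with one letter at each node of $U$. The weight of that state is at least the $P_1$-probability of the assignment. Given the ranges, the two laws agree. Hence $P_1(\,\cdot\cap\mathcal G)\le\Lambda P(\cdot)$, and (5) gives
$$P_1(\mathcal R\ne\varnothing)\le2\Lambda e^{-c(r-1)}+P_1(\mathcal I\ne\varnothing)+P_1(\mathcal G^{\mathsf c}).$$

A certificate of size less than $r$ avoids $S$. There is none in (a), and by Simes' identity there is one with probability at most $\alpha$ in (b).

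A certificate of size $j\ge r$ requires $Y=|Q(j)\setminus S|\ge j-k$. Since $\mathbb E\,\alpha^{-Y}\le e^{(1-\alpha)j}$, this has probability at most $\alpha^{-k}e^{-cj}$. These bounds sum to at most $\alpha^{-k}e^{-c(r-1)}$.

Finally, (4) and $3e^c\le2m^2/\alpha$ give $(2\Lambda+\alpha^{-k})e^{-c(r-1)}\le\delta$. ∎

## 4 An extension that attains the limit

The procedure has two stages, both defined on any graph. A deterministic test decides whether to reject anything. A randomized threshold then decides what to reject.

### 4.1 The first rejection

Given an ordering $\prec$ of $S$ and an edge $E\subseteq S$, let $S(E,\prec)$ be the set of nodes in $S\setminus N_E$ that come after both ends of $E$. Define
$$\Psi(S)=\min_\prec\ \max_{E\subseteq S}Z_{S(E,\prec)}(z),\qquad K_r=m^8\exp\big(c(r+1)+4r^2d/m\big),$$
with $\Psi(S)=0$ if $S$ contains no edge. Restricting orderings shows that $\Psi$ increases with $S$.

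Say that the *gate is open* if $\mathcal I\neq\varnothing$, or if $\Psi(Q(r))\ge K_r$ for some integer $1\le r\le m/(4d)$. Lowering $p$-values keeps the gate open.

**Proposition 2.** *If all $p$-values are superuniform with dependency graph $\mathbb D$, the gate is open with probability at most $\alpha$.*

*Proof.* Apply the randomized probability integral transform to each coordinate, with independent randomizers. This lowers the $p$-values and produces a null law, so it suffices to treat a null law $P$.

Suppose $\Psi(Q(r))\ge K_r$, and order $Q(r)$ by increasing $p$-value. Take a maximizing edge $E$, and let $u\le r$ be the least positive integer with $E\subseteq Q(u)$. Almost surely, the set $T=\{i\notin N_E:t_{u-1}<p_i\le t_r\}$ then has $Z_T(z)\ge K_r$.

For fixed $(E,u,r)$, use (1), the equality $z\alpha=c$, and Proposition 1 to get
$$P\big(E\subseteq Q(u),\ Z_T(z)\ge K_r\big)\le P(E\subseteq Q(u))\,\frac{e^{c(r-u+1)}}{K_r}\le\frac{\sigma(P)}{m^4}.$$
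There are at most $m^4$ triples, and $P(\mathcal I\ne\varnothing)=\alpha-\sigma(P)$. ∎

The choice $z=c/\alpha$ makes $u$ cancel in this calculation. The next result, proved in Appendix A, shows that the gate responds to the *number* of independent sets.

**Proposition 3.** *(a) If $S$ consists of $k$ disjoint, mutually nonadjacent cliques of size $b\ge2$, then $\Psi(S)\ge(1+(b-1)z)^{k-1}$.*

*(b) If $S$ contains an edge and has independence number $k$, then $\Psi(S)\ge m^{-3}(1+z)^{-k}Z_S(z)$.*

### 4.2 Further rejections

For the second stage we smooth a step-up rule so that one neighborhood has little effect on it. This device comes from differential privacy (Dwork and Lei, 2009; Dwork, Su and Zhang, 2021). For $j\in[m]$, put
$$\eta_j=\sqrt{2d\log m/j},\qquad\tau_j=t_je^{-\eta_j},\qquad X_j=\#\{i:p_i\le\tau_j\},$$
$$\theta_j=1\{X_j\ge j\}\min\{1,\ m^{-2}e^{\eta_j(X_j-j)/d}\}.$$
Draw independent $U_j$ uniformly from $(0,1)$, and let $j^*$ be the largest $j$ with $U_j\le\theta_j$. Given an adapted $\mathcal A$, set $\mathcal B=\mathcal A\cup\{i:p_i\le\tau_{j^*}\}$. If there is no such $j$, set $\mathcal B=\mathcal A$. The following lemma is proved in Appendix A.

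**Lemma 3.** *The FDR of $\mathcal B$ under dependency graph $\mathbb D$ is at most $\alpha(1+1/m)|\mathcal H_0|/m$. For every seed, $\mathcal B\supseteq Q(r)$ whenever, for some $n$,*
$$|Q(r)|\ge n\quad\text{and}\quad 0<r\le n-4\sqrt{dn\log m}.\tag{6}$$

**Theorem 3.** *For every graph and every adapted $\mathcal A$, there is a randomized extension containing $\mathcal A$ with the following properties. For every seed, it is monotone, and it rejects all of $Q(r)$ whenever the gate is open and (6) holds.*

*Proof.* Replace $\mathcal A$ by $\mathcal A\cup\mathcal I$. Return $\mathcal B$ if the gate is open and $\varnothing$ otherwise. This procedure is monotone, and it contains $\mathcal A$ by Lemma 1(a). Lemma 3 gives the stated rejections.

For validity we separate two cases, as Solari and Goeman (2017) do. Under the global null, Proposition 2 applies. Otherwise, Lemma 3 bounds the FDR by $\alpha(1+1/m)(1-1/m)\le\alpha$. ∎

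*Proof of Theorem 1(a).* It suffices to take $r=\lceil(1-\varepsilon)\kappa k\rceil$. Here $d=b$ and $rd/m\to0$, so
$$\log K_r=(1-\varepsilon+o(1))c\kappa k,\qquad\log\Psi(Q(r))\ge c\kappa(k-1)$$
by Proposition 3(a). The gate is therefore open for large $m$.

Also $\kappa\le b$, because $\alpha e^{bc}\ge1+bc+\log\alpha=\alpha+(b-1)c$. Since $\log m=o(k)$, condition (6) holds with $n=kb$. Apply Theorem 3. ∎

## 5 Computation

Theorem 2 implies that every extension approximates the independence number within a logarithmic factor. We use this to rule out efficient substitutes for IndBH. An algorithm receives the graph and may read binary digits of the numbers $mp_i/\alpha$. Its running time is measured in $m$.

**Theorem 4.** *Fix a rational $\alpha\le1/5$ and $\varepsilon>0$. Suppose a randomized polynomial-time procedure, on every graph with $d\le m^\varepsilon$, always contains IndBH and controls the FDR at level $\alpha+e^{-m^\varepsilon}$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

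*Proof.* Let $G$ have $n$ nodes and independence number $k$, with $n$ large. Add isolated nodes to reach $m=n^C$, where $C\ge\max(3,2/\varepsilon)$ is an integer. Let $S$ be the node set of $G$.

For each $r\le n$, run the procedure on a sample from the law in Theorem 2(a). Its digits can be generated on demand with negligible error. The theorem applies, since $r\le m/(4d)$ and $e^{-m^\varepsilon}\le e^{-cr}$.

If $r\le k$, then $S$ contains a certificate, so the procedure makes a rejection. If $r\ge C'k\log n$, for a suitable constant $C'$, it does so with probability at most $n^{-2}$. With probability $1-o(1)$, the largest $r$ that gives a rejection therefore lies between $k$ and $C'k\log n$. But approximating the independence number within a factor $n^{1/2}$ is NP-hard (Zuckerman, 2007). ∎

## 6 Discussion

### 6.1 Scope of the limits

The obstruction concerns the first discovery. Once IndBH rejects anything, the gate is open, and Theorem 3 rejects every set $Q(r)$ satisfying (6). When $n\gg d\log m$, that condition is close to the BH condition $r\le n$.

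The limits also depend on keeping the level essentially exact. Theorems 2 and 4 tolerate the exponentially small excesses stated there. If FDR $\alpha(1+1/m)$ is acceptable, the procedure $\mathcal B$ needs no gate, and it reaches $r=(1-o(1))bk$ in the setting of Theorem 1.

Theorem 1 holds whether one assumes independent blocks or only their dependency graph. Theorems 2 and 4 use the definition in Section 2.1. We do not claim them for the smaller model in which any two disjoint, nonadjacent sets of $p$-values are independent.

### 6.2 Conclusion

For sparse block signals and $\alpha\le1/5$, the threshold of IndBH can be uniformly improved by the factor $\kappa$, and asymptotically by no more. It remains open whether a deterministic procedure attains $\kappa$, and what the sharp constant is for other graphs.

## References

- Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *JRSS B* 57.
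- Cartier, P. and Foata, D. (1969). *Problèmes combinatoires de commutation et réarrangements.* Springer.
- Chen, L. H. Y. (1975). Poisson approximation for dependent trials. *Ann. Probab.* 3.
- Davis, L. and Walther, G. (2026). An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.
- Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC.*
- Dwork, C., Su, W. and Zhang, L. (2021). Differentially private false discovery rate control. *J. Privacy and Confidentiality* 11.
- Goeman, J. (2026). A uniform improvement of the Benjamini–Hochberg procedure via e-closure. arXiv:2606.01854.
- Guo, W. and Sarkar, S. (2020). Adaptive controls of FWER and FDR under block dependence. *J. Statist. Plann. Inference* 208.
- Knuth, D. E. (2015). *The Art of Computer Programming*, Vol. 4, Fascicle 6. Addison-Wesley.
- Kolipaka, K. and Szegedy, M. (2011). Moser and Tardos meet Lovász. *STOC.*
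- Nguyen, D. T. and Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv:2506.24126.
- Ramdas, A. (2026). Anchored multiple testing. arXiv:2610.11279.
- Scott, A. and Sokal, A. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118.
- Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica* 5.
- Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika* 73.
- Solari, A. and Goeman, J. (2017). Minimally adaptive BH. *Biometrical Journal* 59.
- Viennot, G. X. (1986). Heaps of pieces, I. *Lecture Notes in Math.* 1234.
- Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control. arXiv preprint.
- Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3.

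## A Proofs

### Proof of Proposition 1

We compare a greedy search for certificates with a Poisson process, leaving out one neighborhood at a time as in Chen (1975).

Assume $P(E\subseteq Q(u))>0$, and let $P'$ and $\mathbb E'$ denote conditioning on this event. Put $V=[m]\setminus N_E$ and $x_i=mp_i/\alpha$. Under $P'$, each $x_i$ with $i\in V$ is uniform on $[0,m/\alpha]$ and independent of $(x_j)_{j\in V\setminus N_i}$. In particular, nonadjacent nodes of $V$ almost surely have distinct values.

**The greedy scan.** Visit $V$ in increasing order of $x_i$, breaking ties by index. If $n$ nodes have been accepted so far, accept $i$ when $n<u-1$, $x_i\le n+1$, and $i$ has no accepted neighbor. The accepted nodes form a certificate if there are any, so they lie in $\mathcal I$.

The scan *succeeds* if it accepts $u-1$ nodes. In that case, adding either end of $E$ gives a certificate, so $E\subseteq\mathcal I$.

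Let $n(x)$ count the accepted nodes with value below $x$. Define $n_i(x)$ in the same way for the scan of $V\setminus N_i$. Note that deleting unaccepted nodes does not change which nodes a scan accepts.

**The Poisson comparison.** Put $\rho=(u+1)d/m\le1/2$ and $a=\alpha(1-\rho)$. For $0\le n\le u-1$, let $h(x,n)$ be the probability that a rate-$a$ Poisson process on $(x,\infty)$ has its $j$th arrival by time $n+j$, for every $1\le j\le u-1-n$. Define
$$g(x,n)=\begin{cases}h(x,n+1)-h(x,n)&\text{if } n<u-1\text{ and }x\le n+1,\\0&\text{otherwise.}\end{cases}$$
Then $0\le g\le1$. Conditioning on the first arrival shows that $h$ is continuous in $x$, with $\partial_xh=-ag$ except possibly at $x=n+1$. Following $h(x,n(x))$ from $x=0$ to $x=u$ gives
$$h(0,0)=1\{\text{success}\}-\sum_{i\text{ accepted}}g(x_i,n(x_i))+a\int_0^ug(x,n(x))\,dx.\tag{7}$$

Let $G=\sum_{i\in V}g(x_i,n_i(x_i))$. At least $m-2d-(u-1)d=m(1-\rho)$ nodes $i\in V$ have no accepted node in $N_i$, and for these $n_i=n$. By independence,
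$$\mathbb E'G=\frac\alpha m\,\mathbb E'\sum_{i\in V}\int_0^ug(x,n_i(x))\,dx\ \ge\ a\,\mathbb E'\int_0^ug(x,n(x))\,dx.$$
Together with (7), this gives
$$h(0,0)\le\mathbb E'\Big[1\{\text{success}\}+G-\sum_{i\text{ accepted}}g(x_i,n(x_i))\Big].\tag{8}$$

**The bracket is positive only if $\mathcal I$ contains an edge.** Suppose $\mathcal I$ contains no edge, so the scan does not succeed. Take $i\in V$ with $g(x_i,n_i(x_i))>0$. Then $n_i(x_i)<u-1$ and $x_i\le n_i(x_i)+1$. So $i$ forms a certificate with the nodes accepted before $x_i$ in the scan of $V\setminus N_i$.

Thus $i\in\mathcal I$, and no neighbor of $i$ is accepted in the scan of $V$. The two scans therefore accept the same nodes before $x_i$. It follows that $n(x_i)=n_i(x_i)$ and that $i$ is accepted. Every positive term of $G$ is cancelled in (8).

The bracket is always at most $m$. By Lemma 2(a),
$$h(0,0)\le m\,P'(\mathcal I\text{ contains an edge})\le\frac{m^2\sigma(P)}{P(E\subseteq Q(u))}.$$

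**A lower bound on $h(0,0)$.** By the ballot theorem, $u-1$ independent uniform points on $[0,u]$ have their $j$th smallest at most $j$, for every $j$, with probability $1/u$. Using $u!\le e\,u^{u+1/2}e^{-u}$,
$$h(0,0)\ge\frac{e^{-au}(au)^{u-1}}{u!}\ge\frac{e^{-cu}(1-\rho)^u}{e\,u^{3/2}}\ge m^{-2}\exp(-cu-4u^2d/m).$$
The last two displays prove the proposition. ∎

### Proof of Proposition 3

(a) Given an ordering, choose an edge $E$ whose later end comes earliest. The nodes before that end are independent, so they include at most one node of each clique. Thus $S(E,\prec)$ contains at least $b-1$ nodes from each of the other $k-1$ cliques.

(b) Fix an ordering. Call an independent set *covered* if it lies in some $S(E,\prec)$. The empty set is covered. List an independent $J\subseteq S$ from latest to earliest, and let $J'$ be its longest covered initial segment.

If $J'\ne J$, let $v$ be the next node of the list. The nodes of $S$ that precede $v$ and lie outside $N_{J'\cup\{v\}}$ contain no edge, since such an edge would cover $J'\cup\{v\}$. Together with $v$ they form an independent set, so there are at most $k-1$ of them. They include the rest of $J$. Summing over $J'$, $v$ and the rest gives
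$$Z_S(z)\le\big(1+mz(1+z)^{k-1}\big)\sum_EZ_{S(E,\prec)}(z)\le m^3(1+z)^k\max_EZ_{S(E,\prec)}(z).\qquad∎$$

### Proof of Lemma 3

Fix $i\in\mathcal H_0$. Let $a_i$ be the supremum of the values of $p_i$ at which $\mathcal A$ rejects $i$, with $\sup\varnothing=0$. By neighbor-blindness, $a_i$ depends only on the $p$-values outside $N_i$.

If $p_i<a_i$, then $i\in\mathcal A$. If $i\in\mathcal A$, then $p_i\le a_i$ and $|\mathcal A|\ge ma_i/\alpha$. To see the last inequality, raise $p_i$ toward $a_i$ and use monotonicity and self-consistency.

Given $p$, the probability that $j^*=j$ is $\pi_j=\theta_j\prod_{l>j}(1-\theta_l)$. Write $\theta_j^-$ and $\pi_j^-$ for these quantities after masking $N_i$. Masking lowers each $X_j$ by at most $d$, so
$$\theta_j^-\le\theta_j\le e^{\eta_j}(\theta_j^-+m^{-2}),\qquad\pi_j\le e^{\eta_j}(\pi_j^-+m^{-2}).$$

Let $L=\{j:\tau_j\ge a_i\}$. This is a final segment of $[m]$, because $\tau_j$ increases with $j$. If $j^*\in L$, rejecting $i$ requires $p_i\le\tau_{j^*}$, and $|\mathcal B|\ge j^*$. Otherwise, rejecting $i$ requires $i\in\mathcal A$. Hence, almost surely,
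$$\mathbb E\Big[\frac{1\{i\in\mathcal B\}}{\max(|\mathcal B|,1)}\,\Big|\,p\Big]\le\frac{\alpha\,1\{p_i\le a_i\}}{m\,a_i}\prod_{j\in L}(1-\theta_j^-)+\sum_{j\in L}e^{\eta_j}(\pi_j^-+m^{-2})\frac{1\{p_i\le\tau_j\}}{j},$$
where the first term is zero if $a_i=0$.

Now condition on the $p$-values outside $N_i$. By superuniformity, the right side has mean at most
$$\frac\alpha m\Big[\prod_{j\in L}(1-\theta_j^-)+\sum_{j\in L}\pi_j^-+\frac1m\Big]=\frac\alpha m\Big(1+\frac1m\Big).$$
Summing over $i\in\mathcal H_0$ proves the FDR bound.

Finally, assume (6), and take $j=\lfloor n-\sqrt{2dn\log m}\rfloor$. Since $n>16d\log m$, we have $j\ge1$ and
$$j(1+\eta_j)\le n,\qquad je^{-\eta_j}\ge n-2\sqrt{2dn\log m}-1\ge r.$$
Thus $\tau_j\ge t_r$ and $X_j\ge j(1+\eta_j)$. This gives $\theta_j=1$, so $j^*\ge j$ and $Q(r)\subseteq\mathcal B$. ∎
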